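\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gram}{Gram}

\title{One Square Suffices:\\ A Short Proof of the Twisted SELI Theorem}
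\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The twisted SELI theorem describes the classifiers and features that minimize
cross-entropy as regularization vanishes, for arbitrary class sizes, per-class weight
decay, and logit offsets. Its known proof combines a nuclear-norm relaxation, a KKT
certificate, a resolvent integral for the signs of a polar factor, and an imported
regularization-path argument. We prove the theorem by completing one square. The
limiting feature Gram matrix is a graph Laplacian, and the regularizer equals the sum of
the margins, weighted by the edges of that graph, plus squared terms. This solves the
margin problem. It also rewrites the regularized loss exactly as a label-smoothed loss
plus the same squared terms, so that one test point yields the limit. The proof is
self-contained and gives the rate $1/\log(1/\lambda)$ for every number of classes.
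\end{abstract}

\section{Introduction}
\label{sec:intro}

A classifier trained to convergence on balanced data tends to place its class means at
the vertices of a regular simplex \citep{papyan}. Unequal class sizes deform the simplex
into the simplex-encoded-labels-interpolation (SELI) geometry of \citet{seli}.
\citet{abrahao} showed that grouping the tokens of a language model into $K$ categories
leads, under idealized assumptions, to a problem with two further asymmetries: every
class has its own decay coefficient and its own logit offset. The main theorem of that
paper \citep[Theorem~2]{abrahao} solves this problem as the regularization strength
$\lambda$ tends to zero. The logits converge in direction to an oblique projection, and
a weighted singular value decomposition (SVD) of that projection gives all norms and
angles.

The proof there passes from the loss to a margin problem, relaxes the margin problem to
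nuclear-norm minimization, and certifies the optimum of the relaxation. We stay with the
original variables and take three steps (Section~\ref{sec:theory}).

First, let $L$ be the claimed Gram matrix of the class features. After a diagonal
scaling, its square visibly has negative off-diagonal entries. By the binomial series
for the square root, so does $L$.

Second, we expand the squared distance between each feature and the combination of
classifiers that $L$ prescribes. This writes the regularizer as a positive combination
of margins plus squared terms. The geometry is the equality case.

Third, adding this combination of margins to the cross-entropy is the same as smoothing
the labels. The objective becomes a constant plus nonnegative terms, and an explicit
point makes all of those terms small.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A direct proof.} We prove the full theorem (Theorem~\ref{thm:main}) with
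no convex relaxation, optimality conditions, or regularization-path theorem. The tools
are the SVD, the series for $\sqrt{1-x}$, and the inequality $\log x\le x-1$.
\item \textbf{The rate at every $K$.} In \citep{abrahao}, the rate at which offsets
disappear is derived for two classes and carried over to general $K$. Here the same
argument that gives the limit gives the rate, along with the constant term of every
margin.
\end{enumerate}

\paragraph{What is new and what is borrowed.}
The limiting geometry is due to \citet{abrahao}, after special cases in
\citep{seli,behnia}. The sign property of matrix square roots is classical
\citep{alefeld,fiedler}, and we include its proof. Our contribution is to apply it to
the feature Gram matrix and to derive the theorem from the resulting identities
\eqref{eq:square} and \eqref{eq:smooth}. Section~\ref{sec:theory} relies on no cited
result. Appendix~\ref{app:companions} adds short proofs of the two companion results of
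\citep{abrahao}, the reduction from tokens to categories and the information floor.

\section{Theory: the geometry from one square}
\label{sec:theory}

\paragraph{Setup.}
There are $K\ge2$ classes and $N$ examples with labels $y_i$, of which $n_c\ge1$ belong
to class $c$. Let $Y=[\be_{y_1},\dots,\be_{y_N}]$ be the one-hot label matrix and
$D=YY^\top=\diag(n_1,\dots,n_K)$. Fix decay weights $\ba\in(0,\infty)^K$ and offsets
$\bb\in\RR^K$, and put $A=\diag(\ba)$ and $\alpha=\tr A$. The variables are the
classifiers $U=[\bu_1,\dots,\bu_K]\in\RR^{d\times K}$ and the features
$H=[\bh_1,\dots,\bh_N]\in\RR^{d\times N}$, where $d\ge K-1$. With predictions
$q_i=\mathrm{softmax}(U^\top\bh_i+\bb)$, the \emph{reduced problem} is to minimize
\[
F_\lambda=-\frac1N\sum_i\log q_i(y_i)+\lambda R,
\qquad
R=\frac12\sum_k a_k\|\bu_k\|^2+\frac12\|H\|^2 .
\]
For $\lambda>0$ this function is continuous and coercive, so it has minimizers. The
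\emph{margin problem} is to minimize $R$ subject to
\[
m_{ik}:=(\bu_{y_i}-\bu_k)^\top\bh_i\ \ge\ 1\qquad\text{for all $i$ and all $k\ne y_i$.}
\]
Matrix norms and inner products are Frobenius, and
$\Gram(U,H)=[U\ H]^\top[U\ H]$. Constants in $O(\cdot)$ depend only on $\ba$, $\bb$, and
the class sizes.

\subsection{The twisted geometry}

The oblique projection $Z=I-\one\ba^\top/\alpha$ has rank $K-1$ and satisfies $Z\one=0$
and $Z^\top\ba=0$. Take a compact SVD $Z_w:=A^{1/2}ZD^{1/2}=P\Sigma Q^\top$ and set
\[
G=A^{-1/2}P\Sigma P^\top A^{-1/2},\qquad
L=D^{-1/2}Q\Sigma Q^\top D^{-1/2},\qquad
\Gamma=\begin{pmatrix}G&ZY\\ (ZY)^\top&Y^\top LY\end{pmatrix}.
\]
The equation $\Gram(U,H)=\Gamma$ is the twisted SELI geometry. It says that the features
within each class coincide, that the class-level logit matrix is $Z$, and that the
classifiers and class features have Gram matrices $G$ and $L$.

\begin{theorem}[Twisted SELI geometry, with its rate]\label{thm:main}
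\textup{[PROVED; Sections~\ref{sec:laplacian}--\ref{sec:smoothing}]}
The numbers $\beta_{kc}=-L_{kc}$, $k\ne c$, are positive, and the following hold.
\begin{enumerate}
\item[(i)] A pair $(U,H)$ solves the margin problem if and only if
$\Gram(U,H)=\Gamma$. The optimal value is $\tr\Sigma$.
\item[(ii)] Put $t=\log(1/\lambda)$. As $\lambda\to0$, every global minimizer of
$F_\lambda$ satisfies
\begin{align}
t^{-1}\Gram(U,H)&=\Gamma+O(1/t),\label{eq:gramrate}\\
m_{ik}&=t+b_k-b_{y_i}-\log(N\beta_{ky_i})+O(t^{-1/2})\qquad(k\ne y_i).
\label{eq:marginrate}
\end{align}
\end{enumerate}
\end{theorem}

\subsection{The feature Gram matrix is a graph Laplacian}
\label{sec:laplacian}

Define $U_*=\Sigma^{1/2}P^\top A^{-1/2}$ and $M_*=\Sigma^{1/2}Q^\top D^{-1/2}$, so that
\[
U_*^\top U_*=G,\qquad U_*^\top M_*=Z,\qquad M_*^\top M_*=L .
\]
Regarding $\RR^{K-1}$ as a subspace of $\RR^d$, we have $\Gram(U_*,M_*Y)=\Gamma$. Both
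$U_*^\top$ and $M_*^\top$ are injective on $\RR^{K-1}$. Canceling them on the left in
$Z\one=0$, in $Z^\top\ba=0$, and then in $Z^\top L=L$ (which holds once $M_*\one=0$)
gives
\begin{equation}\label{eq:star}
M_*\one=0,\qquad U_*\ba=0,\qquad U_*L=M_* .
\end{equation}
In particular $L\one=0$, and $L$ has range $\one^\perp$. Finally,
$Q\Sigma^2Q^\top=Z_w^\top Z_w$ says that
\begin{equation}\label{eq:LDL}
LDL=Z^\top AZ=A-\ba\ba^\top/\alpha .
\end{equation}

\begin{lemma}[Signs]\label{lem:sign}
\textup{[PROVED]}
Every off-diagonal entry of $L$ is negative.
\end{lemma}

\begin{proof}
The matrix $T=D^{1/2}LD^{1/2}$ is positive semidefinite, and $T^2$ has negative
off-diagonal entries by \eqref{eq:LDL}. For large $s$, the symmetric matrix
$X=I-T^2/s^2$ therefore has positive entries and eigenvalues in $[0,1]$. On that
interval $\sqrt{1-x}=1-\sum_{j\ge1}c_jx^j$ with every $c_j>0$. Hence
$T=s\bigl(I-\sum_{j\ge1}c_jX^j\bigr)$, whose off-diagonal entries are negative.
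\end{proof}

\subsection{Completing the square solves the margin problem}
\label{sec:square}

For any pair $(U,H)$, put
\[
E=H-ULY,\qquad \Delta=\frac12\|E\|^2+\frac1{2\alpha}\|U\ba\|^2 .
\]

\begin{lemma}[The square]\label{lem:square}
\textup{[PROVED]}
For every $(U,H)$,
\begin{equation}\label{eq:square}
R=\langle ULY,H\rangle+\Delta=\sum_i\sum_{k\ne y_i}\beta_{ky_i}m_{ik}+\Delta .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:LDL},
$\|ULY\|^2=\tr(ULDLU^\top)=\sum_ka_k\|\bu_k\|^2-\|U\ba\|^2/\alpha$. Expanding $\|E\|^2$
gives the first equality. Since $L\one=0$, we have
$UL\be_c=\sum_{k\ne c}\beta_{kc}(\bu_c-\bu_k)$, which gives the second.
\end{proof}

The margins and the residual $E$ determine the geometry. We record this with error
terms, so that it serves both parts of the theorem.

\begin{lemma}[Reading off the Gram matrix]\label{lem:gram}
\textup{[PROVED]}
If $U\ba=0$ and every margin is within $\varepsilon$ of a number $t$, then
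\[
\Gram(U,H)=t\,\Gamma+O\bigl(\varepsilon+(\|U\|+\|H\|)\,\|E\|\bigr).
\]
\end{lemma}

\begin{proof}
Up to a multiple of $\one$, the vector $U^\top\bh_i$ equals
$t\be_{y_i}+O(\varepsilon)$. Apply $Z$, using $Z\one=0$ and $ZU^\top=U^\top$, to get
$U^\top H=tZY+O(\varepsilon)$. By \eqref{eq:star}, $LZ=L$ and $GL=Z$. Substituting
$H=ULY+E$ therefore yields
\begin{align*}
H^\top H&=Y^\top LU^\top H+E^\top H=t\,Y^\top LY+E^\top H+O(\varepsilon),\\
(U^\top U-tG)LY&=U^\top H-U^\top E-tZY=-U^\top E+O(\varepsilon).
\end{align*}
Also $(U^\top U-tG)\ba=0$. The columns of $LY$ span $\one^\perp$, so together with $\ba$
they span $\RR^K$. This bounds the remaining block $U^\top U-tG$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Lemmas~\ref{lem:sign} and~\ref{lem:square}, every feasible pair satisfies
\[
R\ \ge\ \sum_i\sum_{k\ne y_i}\beta_{ky_i}=\tr(DL)=\tr\Sigma,
\]
with equality exactly when all margins are $1$ and $\Delta=0$. The pair $(U_*,M_*Y)$
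meets these conditions by \eqref{eq:star}. So every minimizer meets them, and has Gram
matrix $\Gamma$ by Lemma~\ref{lem:gram} with $t=1$ and $\varepsilon=0$. Conversely, $R$
and the margins depend only on the Gram matrix.
\end{proof}

\subsection{The same square turns weight decay into label smoothing}
\label{sec:smoothing}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For small $\lambda$, the vector $p_c=\be_c-\lambda NL\be_c$ is a positive probability
vector, with $p_c(k)=\lambda N\beta_{kc}$ for $k\ne c$. Take logarithms of vectors
entrywise. Since $\log q_i$ differs from $U^\top\bh_i+\bb$ by a multiple of $\one$,
\[
-p_{y_i}^\top\log q_i=-\log q_i(y_i)+\lambda N\,(L\be_{y_i})^\top(U^\top\bh_i+\bb).
\]
Average over $i$ and use \eqref{eq:square}. With a constant $C_\lambda$ independent of
$(U,H)$, this gives
\begin{equation}\label{eq:smooth}
F_\lambda=C_\lambda+\frac1N\sum_i\KL(p_{y_i}\,\|\,q_i)+\lambda\Delta .
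\end{equation}

\emph{A test point.} Take $U'=\sqrt t\,U_*$ and
$\bh_i'=t^{-1/2}M_*(\log p_{y_i}-\bb)$. The matrix $U_*^\top M_*=Z$ changes a vector
only by a multiple of $\one$, so the predictions at this point are exactly $p_{y_i}$ and
the divergences vanish. Since $\log p_c=t(\be_c-\one)+O(1)$, \eqref{eq:star} gives
$\bh_i'=U'L\be_{y_i}+O(t^{-1/2})$ and $U'\ba=0$. Thus
$F_\lambda(U',H')=C_\lambda+O(\lambda/t)$. The terms after $C_\lambda$ in
\eqref{eq:smooth} are nonnegative, so every global minimizer has
\begin{equation}\label{eq:small}
\KL(p_{y_i}\,\|\,q_i)=O(\lambda/t)\quad\text{for all $i$},\qquad \Delta=O(1/t).
\end{equation}

\emph{The margins.} Applying $\log x\le x-1$ at $x=\sqrt{q(k)/p(k)}$ gives the standard
Hellinger bound
\[
\KL(p\,\|\,q)\ \ge\ 2-2\sum_k\sqrt{p(k)q(k)}
=\sum_kp(k)\Bigl(\sqrt{q(k)/p(k)}-1\Bigr)^2 .
\]
Every entry of $p_{y_i}$ is at least a fixed positive multiple of $\lambda$, so
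\eqref{eq:small} implies $\log q_i=\log p_{y_i}+O(t^{-1/2})$. Substituting into
$m_{ik}=\log q_i(y_i)-\log q_i(k)+b_k-b_{y_i}$ proves \eqref{eq:marginrate}.

\emph{The Gram matrix.} A minimizer has $U\ba=0$, because subtracting $U\ba/\alpha$ from
every classifier preserves the predictions and lowers $R$ by $\|U\ba\|^2/(2\alpha)$. Its
margins are $t+O(1)$, so \eqref{eq:square} and \eqref{eq:small} give $R=O(t)$. Hence
$\|U\|+\|H\|=O(t^{1/2})$, while $\|E\|=O(t^{-1/2})$ by \eqref{eq:small}.
Lemma~\ref{lem:gram} now gives $\Gram(U,H)=t\,\Gamma+O(1)$, which is
\eqref{eq:gramrate}.
\end{proof}

\begin{remark}[The rate is sharp]
Let $y_i=c$ and $y_j=k$ with $b_k\ne b_c$. Since $\beta_{kc}=\beta_{ck}$,
\eqref{eq:marginrate} gives $m_{ik}-m_{jc}\to2(b_k-b_c)\ne0$. All margins of $\Gamma$
are equal, so the error in \eqref{eq:gramrate} has exact order $1/t$ whenever the
offsets are not all equal.
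\end{remark}

\begin{remark}[The earlier certificate is recovered]
By \eqref{eq:LDL}, $W=A^{-1/2}LD^{1/2}$ satisfies $WT=Z_w$, where $T=Q\Sigma Q^\top$,
and $\ker W=\ker T$. So $W$ is the polar factor $PQ^\top$ of $Z_w$, and
Lemma~\ref{lem:sign} gives the sign condition of \citep[Appendix~B.4]{abrahao}. The dual
multipliers used there are $-\sqrt{a_kn_c}\,W_{kc}=n_c\beta_{kc}$.
\end{remark}

\begin{remark}[Real class masses]
Suppose example $i$ carries a weight $\omega_i>0$ in both the loss and the feature
penalty. Put $N=\sum_i\omega_i$ and $D=Y\diag(\omega)Y^\top$, and weight every sum over
examples by $\omega_i$. The proof is otherwise unchanged, so the $n_c$ may be arbitrary
positive reals.
\end{remark}

\section{Related work}
\label{sec:related}

\paragraph{SELI and its weighted forms.}
\citet{seli} introduced the SELI geometry and proved it for equal decay and two distinct
class sizes. \citet{behnia} treated class-dependent temperatures. With temperatures
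$a_k^{-1/2}$, their margin problem is ours after rescaling the classifiers, and their
encoding matrix is $A^{1/2}Z$. Their theorem covers two groups of classes, each with a
common size and temperature. The only earlier proof we know for arbitrary sizes and
weights is that of \citet{abrahao}, who obtains the required signs from an integral
representation of the polar factor and the Sherman--Morrison formula.

\paragraph{Cross-entropy at positive regularization.}
For balanced classes, a standard method bounds the cross-entropy below by an affine
function of the logits and then bounds that function by the regularizer \citep{zhu}.
\citet{dang} use class-dependent bounds of this kind for imbalanced classes with
nonnegative features. Identity \eqref{eq:smooth} belongs to this line. It uses a
separate coefficient for each pair of classes, read from $L$, and keeps both remainders.
\citet{hong} study the convex relaxation at equal decay, where the optimality conditions
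relate predicted probabilities to a nuclear-norm subgradient. For two class sizes they
obtain a logarithmic rate as the sample grows. Label smoothing, in its uniform version,
is due to \citet{szegedy}.

\paragraph{Square roots of M-matrices.}
Lemma~\ref{lem:sign} is a symmetric instance of the theory of square roots of M-matrices
\citep{alefeld,fiedler}. The binomial-series argument is the standard one for showing
that fractional powers of a graph Laplacian are Laplacians.

\section{Discussion and limitations}
\label{sec:discussion}

\paragraph{Where the proof becomes simpler.}
The matrix $L$ has three roles. It is the feature Gram matrix, it supplies the weights
of the margins, and it prescribes the label smoothing. No separate dual object has to be
constructed, and the passage to the limit reuses the identity that solves the margin
problem. Table~\ref{tab:compare} compares the steps.

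\begin{table}[ht]
\centering
\small
\caption{The two proofs. The middle column follows Appendix~B.4 of \citep{abrahao},
which refers to \citep{seli} and to an ancillary note for several of the steps.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{Earlier proof} & \textbf{This proof}\\
\midrule
Signs & Resolvent integral, Sherman--Morrison & Binomial series\\
Optimality & Nuclear-norm relaxation, KKT certificate & Expanding $\|H-ULY\|^2$\\
Gram matrices & Nuclear-norm identity, tightness & Substituting $H=ULY+E$\\
Limit $\lambda\to0$ & Regularization path from \citep{seli} & One test point in \eqref{eq:smooth}\\
Offsets and rate & Derived at $K=2$, adapted beyond & The same test point, all $K$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Limitations.}
The theorem concerns global minimizers with unconstrained features, and makes no claim
about training dynamics. The condition $d\ge K-1$, explicit in \citep{seli} and implicit
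in \citep{abrahao}, is necessary because $Z$ has rank $K-1$. Our error constants are for
fixed weights, offsets, and class sizes, and we claim no uniformity as these degenerate.

\appendix
\section{The companion statements}
\label{app:companions}

Neither result below is used in Section~\ref{sec:theory}. Partition a vocabulary into
categories $S_1,\dots,S_K$. Write the head row of a token $v\in S_k$ as
$\bw_v=\bu_k+\bdelta_v$, where $\sum_{v\in S_k}\bdelta_v=0$.

\subsection{From tokens to categories}

Let $y_i$ be the category of the $i$th target token. The token objective is the mean
cross-entropy of the logits $\bw_v^\top\bh_i$ plus
$\frac\lambda2\bigl(\sum_v\|\bw_v\|^2+\|H\|^2\bigr)$. The following is
\citep[Theorem~1]{abrahao}.

\begin{proposition}[Reduction]
\textup{[PROVED]}
Suppose that tokens in the same category occur equally often as targets. Restrict to
configurations in which $\gamma_v=\bdelta_v^\top\bh_i$ does not depend on $i$. With
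$a_k=|S_k|$ and $b_k=\log|S_k|$, the token objective is at least
$F_\lambda(U,H)+\frac1N\sum_kn_kb_k$, with equality exactly when every $\bdelta_v$ is
zero.
\end{proposition}

\begin{proof}
The $\gamma_v$ sum to zero on each category. Hence $\sum_{v\in S_k}e^{\gamma_v}\ge|S_k|$,
and the $\gamma$-values of the $N$ targets sum to zero. The mean token loss is therefore
at least
\[
\frac1N\sum_i\Bigl(\log\sum_k|S_k|\,e^{\bu_k^\top\bh_i}-\bu_{y_i}^\top\bh_i\Bigr)
=\frac1N\sum_i\bigl(b_{y_i}-\log q_i(y_i)\bigr),
\]
with equality if all $\bdelta_v$ vanish. The penalty equals
$\lambda R+\frac\lambda2\sum_v\|\bdelta_v\|^2$.
\end{proof}

\subsection{The information floor for a category of any size}

Fix a category $S$ and a random feature $\bh$ with mean $\bar\bh$ and finite variance.
Let $q_{\bh}(v)\propto\exp(\bdelta_v^\top\bh+\theta_v)$ on $S$, for arbitrary constants
$\theta_v$. Put $\bar q=\EE\,q_{\bh}$ and
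$\mathcal I=\EE\,\KL(q_{\bh}\,\|\,\bar q)$. We use Hoeffding's lemma \citep{hoeffding}:
if a random variable $\xi$ takes values in an interval of length $\ell$, then
$\log\EE e^{\xi}-\EE\xi\le\ell^2/8$.

\begin{proposition}[Information floor]
\textup{[PROVED]}
With $\rho=\max_{v,v'\in S}\|\bdelta_v-\bdelta_{v'}\|$,
\[
8\,\mathcal I\ \le\
\EE\max_{v,v'\in S}\bigl((\bdelta_v-\bdelta_{v'})^\top(\bh-\bar\bh)\bigr)^2
\ \le\ \rho^2\,\EE\|\bh-\bar\bh\|^2 .
\]
\end{proposition}

\begin{proof}
We have $\mathcal I\le\mathcal I+\KL(\bar q\,\|\,q_{\bar\bh})
=\EE\,\KL(q_{\bh}\,\|\,q_{\bar\bh})$. For fixed $\bh$, draw $v$ from $q_{\bh}$ and put
$\xi=\bdelta_v^\top(\bar\bh-\bh)$. Then
$\KL(q_{\bh}\,\|\,q_{\bar\bh})=\log\EE_ve^\xi-\EE_v\xi$. Hoeffding's lemma gives the
first inequality, and Cauchy--Schwarz gives the second.
\end{proof}

For two tokens this implies \citep[Proposition~4]{abrahao}, which has the constant
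$16\,\bar q(v)(1-\bar q(v))\le4$ in place of $8$. Since $\rho\le2\max_v\|\bdelta_v\|$, it
also proves Conjecture~1 of that paper, with constant $2$ for every category size and
every marginal.

\end{document}
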